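# Boundary Searches and the Cost of Optimal Design Centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of boundary searches needed to maximize yield is studied for $n$ normally distributed parameters and an unknown bounded convex feasible region. A search returns the exact boundary points on a chosen line, with normals there, and only searches are counted. Assume that a strictly feasible design is given, and that the best yield within normed distance $R$ of it exceeds $1/2$ by a fixed margin. A randomized method is presented whose expected yield is within $\varepsilon$ of this optimum. It uses $O(n^{5/4}/\varepsilon)$ searches, and $O(n/\varepsilon)$ on average for polytopes with at most $m$ facets, up to logarithmic factors in $n$, $m$, $R$ and $1/\varepsilon$. For small $\varepsilon$ and $n\ge C\log^3(1/\varepsilon)$, every method needs order $n/\varepsilon$ searches on some polytope, whereas estimating the yield of one design to accuracy $\varepsilon$ needs order $1/\varepsilon^2$. On general convex regions, deterministic methods need exponentially many searches.

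**Keywords:** design centering, yield optimization, normed distances, boundary search, oracle complexity

## 1. Introduction

Design centering chooses the nominal parameters of a circuit so that as many manufactured copies as possible meet the specifications. The feasible region is known only through simulation, which usually dominates the cost. A basic question is therefore how much of the region must be explored before a nearly optimal yield can be guaranteed.

Statistical methods work with the yield itself and pay for repeated Monte Carlo analyses (Singhal and Pinel, 1981). Geometric methods assume a convex region and work with a small number of boundary points (Brayton et al., 1980; Abdel-Malek and Hassan, 1991; Antreich et al., 1994). In particular, Hassan (2003) combines line searches and boundary gradients to compute normed distances, and maximizes the smallest of them. The resulting center is checked by Monte Carlo analysis, but no bound relates its yield to the optimal yield.

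General guarantees come from stochastic programming. The bounds for sample approximation of a probability to accuracy $\varepsilon$ have order $n/\varepsilon^2$, up to logarithms (Luedtke and Ahmed, 2008; Campi and Garatti, 2011). The scenario approach uses about $n/\varepsilon$ samples, but needs a design that passes all of them (Calafiore and Campi, 2006). Radial boundary searches give unbiased gradients (van Ackooij and Henrion, 2014), which can be used in stochastic approximation. The general rate is then $1/\varepsilon^2$, and the standard $1/\varepsilon$ rate depends on a strong concavity constant (Nemirovski et al., 2009). For yields, this constant can be arbitrarily small.

This paper proves the rate $1/\varepsilon$ uniformly over bounded convex regions whose optimal yield is bounded away from $1/2$ from above, starting from a strictly feasible design. No smoothness or curvature is assumed. Up to logarithms, the cost is $n/\varepsilon$ line searches for polytopes and $n^{5/4}/\varepsilon$ in general. A lower bound of order $n/\varepsilon$ holds for small $\varepsilon$ and $n\ge C\log^3(1/\varepsilon)$. In the same range, a single yield estimate costs order $1/\varepsilon^2$. At high accuracy, finding a nearly optimal design is thus cheaper than measuring its yield.

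Section 2 defines the problem. Section 3 bounds a change of yield by the changes of normed distances. Section 4 gives a search technique that samples the boundary exactly. The centering method and the main theorem are in Section 5, and the examples that prove the lower bounds are in Section 6.

## 2. Normed distances and the cost of design centering

Let the parameters have a known positive definite covariance matrix $\Sigma$. Normed distances are measured by $\sqrt{x^T\Sigma^{-1}x}$. After an affine change of variables, $\Sigma=I$, this norm is the Euclidean norm $|x|$, and the initial design is the origin.

The feasible region $K\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. We assume $0\in\operatorname{int}K$. Let $Z$ be a standard normal vector with distribution $\gamma$. For a given $R\ge1$, put

$$Y(x)=P(x+Z\in K)=\gamma(K-x),\qquad D=\{|x|\le R\},\qquad Y^*=\max_{x\in D}Y(x).\tag{1}$$

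Since $\nabla Y(x)=E[Z\,1_{x+Z\in K}]$, the yield is Lipschitz with constant $1/\sqrt{2\pi}<1/2$.

The region is accessible only through *line searches*. A line search takes a line and returns its intersection with $K$. If the intersection is nonempty, it also returns an outer unit normal at each end. Where the normal is not unique, any one may be returned. Other computations are free. One line search through the origin evaluates the gauge

$$\|x\|_K=\inf\{\rho>0:x\in\rho K\}.$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $p_s$ be the density of $N(0,sI)$. A convex body $A$ has a unique outer unit normal $\nu(z)$ at almost every boundary point $z$. Define

$$dS_A(z)=p_1(z)\,d\mathcal H^{n-1}(z)\quad\text{on }\partial A,\qquad \beta(z)=\nu(z)\cdot z.\tag{2}$$

For $A=K-x$ with $x\in K$, the number $\beta(z)$ is the normed distance from the design $x$ to a tangent hyperplane.

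Three known results will be used.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- The function $\Phi^{-1}(\gamma(A))$ is concave under Minkowski combinations of convex sets (Ehrhard, 1983).
- For unit vectors $\nu_1,\dots,\nu_m$ and real $\beta_i$, the variable $\max_i(\nu_i\cdot Z-\beta_i)$ has density at most $\sqrt{2\log m}+2$ (Nazarov, 2003; Chernozhukov et al., 2017).

The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3. Mathematical basis for comparing yields

The method needs a bound on the yield that improves on the tangent plane. We derive it from an auxiliary second-order estimate. Related concavity properties at high probability levels are studied by Henrion and Strugarek (2008) and Laguel et al. (2022). The second variation of Ehrhard's inequality is studied by Kolesnikov and Milman (2017).

**Lemma 3.1.** *Let $X$ be a centered normal vector with unit variances and nonsingular covariance matrix $\Gamma$. Put $F(b)=P(X_i\le b_i\text{ for all }i)$. If $h=\Phi^{-1}(F(b))>0$, then*

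$$-\nabla^2F(b)\succeq h\,\operatorname{diag}(\nabla F(b)).\tag{3}$$

**Proof:** Subscripts on $F$ denote derivatives. Conditioning on $X_i$ gives

$$F_i(b)=\phi(b_i)\,P(X_j-\Gamma_{ij}X_i\le b_j-\Gamma_{ij}b_i\text{ for all }j\ne i).$$

Thus $F_i>0$ and $F_{ij}>0$ for $i\neq j$. By Prékopa's theorem, $F_i(b)/\phi(b_i)$ is log-concave.

Let $\lambda$ be the least eigenvalue of $-\nabla^2F(b)$ relative to $\operatorname{diag}(\nabla F(b))$. The Perron–Frobenius theorem gives a vector $v$ with positive entries such that

$$-\sum_jF_{ij}v_j=\lambda F_iv_i.$$

The function $t\mapsto\log F_i(b-tv)$ has derivative $\lambda v_i$ at zero, and its second derivative is everywhere at most $-v_i^2$. Hence

$$F_i(b-tv)\le F_i(b)\exp(\lambda tv_i-t^2v_i^2/2).$$

Put $G_\lambda(r)=r^{-1}\int_0^re^{\lambda s-s^2/2}ds$. Integration gives, for $t>0$,

$$F(b)-F(b-tv)\le t\sum_iv_iF_i(b)\,G_\lambda(tv_i).\tag{4}$$

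By Ehrhard's inequality, $\Phi^{-1}\circ F$ is concave. With $\mu=\sum_iv_iF_i(b)/\phi(h)$, this gives

$$F(b)-F(b-tv)\ge\Phi(h)-\Phi(h-t\mu)=t\sum_iv_iF_i(b)\,G_h(t\mu).\tag{5}$$

The function $G_h$ tends to $1$ at zero and to $0$ at infinity. It exceeds $1$ near zero because $h>0$, so it attains its maximum at some $r^*>0$. Take $t=r^*/\mu$. If $\lambda<h$, then $G_\lambda(tv_i)<G_h(tv_i)\le G_h(r^*)$ for every $i$, and (4) contradicts (5). □

**Proposition 3.1.** *Let $\alpha>0$, let $A$ be a convex body, and let $y\in\mathbb R^n$. If $\gamma(A)$ and $\gamma(A-y)$ both exceed $\Phi(\alpha)$, then*

$$\alpha\,[\gamma(A-y)-\gamma(A)]\le\int\left(1-e^{\alpha\,\nu\cdot y}\right)dS_A.\tag{6}$$

**Proof:** Let $h_A$ be the support function of $A$. For unit vectors $\nu$ and $0\le t\le1$, put

$$b^t(\nu)=h_A(\nu)-\alpha^{-1}\log\left(1-t+te^{\alpha\nu\cdot y}\right).$$

Then $b^0=h_A$, $b^1=h_{A-y}$, and $\ddot b^t=\alpha(\dot b^t)^2$, where dots denote derivatives in $t$.

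Fix finitely many unit vectors $\nu_i$, and regard $b^t$ as the vector $(b^t(\nu_i))_i$. Let $F$ be as in Lemma 3.1, and suppose that

$$f_0=\min\{F(b^0),F(b^1)\}>\Phi(\alpha).$$

For $s\ge0$, inequality (3) shows that $t\mapsto F(b^t+s\mathbf 1)$ has nonpositive second derivative wherever its value is at least $\Phi(\alpha)$. The continuous function $s\mapsto\min_tF(b^t+s\mathbf 1)$ therefore takes no value in $[\Phi(\alpha),f_0)$. It tends to $1$ as $s\to\infty$, so it is at least $f_0$ at $s=0$. Thus $F(b^t)$ is concave in $t$, and

$$F(b^t)\ge(1-t)F(b^0)+tF(b^1).$$

Let $\Gamma$ tend to the Gram matrix of the $\nu_i$, and then let the $\nu_i$ exhaust a dense sequence. For $A_t=\{z:\nu\cdot z\le b^t(\nu)\text{ for all }\nu\}$, we obtain

$$\gamma(A_t)\ge(1-t)\gamma(A)+t\gamma(A-y).\tag{7}$$

The origin is interior to $A$ because $\gamma(A)>1/2$. Write points as $rz$ with $z\in\partial A$ and $r>0$. If $rz\in A_t$, then $r\le b^t(\nu(z))/\beta(z)$. For small $t$, it follows that

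$$\gamma(A_t)\le\int_{\partial A}\beta(z)\int_0^{b^t(\nu(z))/\beta(z)}p_1(rz)\,r^{n-1}\,dr\,d\mathcal H^{n-1}(z),$$

with equality at $t=0$. The right side has derivative $\int\dot b^0(\nu)\,dS_A$ at zero. Comparison with (7) proves (6). □

Moving the design by $y$ reduces the normed distance to a tangent hyperplane by $\nu\cdot y$. Thus (6) bounds the yield by a weighted sum of exponentials of normed distances. Sums of this form are used as centering objectives (Graeb, 2007). Here the weights are given by $S_A$, and the next task is to sample from them.

## 4. A search technique for sampling the boundary

Throughout this section, $A$ is a convex body containing the origin. The idea of measuring a Gaussian surface by the crossings of a random curve is classical; see Kane (2011). We use straight segments, so that a line search locates the crossing.

Put $\delta=n^{-1/4}/8$ and $a=\sqrt{1-\delta^2}$. Draw independent standard normal vectors $W,V$, and search the line $aW+tV$. If it meets $A$, let $z$ be the endpoint with the largest $t$, and let $\nu$ be the normal there. Call $z$ *eligible* if $\nu\cdot V\ge1$ and

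$$0\le t<\delta,\ \ |z|^2\le n,\qquad\text{or}\qquad\delta\le t<2\delta,\ \ |z|^2>n.\tag{8}$$

Accept an eligible point with probability

$$\frac{p_1(z)}{8\,p_s(z)\,J(t,z)},\tag{9}$$

where $s=a^2+t^2$ and

$$J(t,z)=E[U1_{U\ge1}],\qquad U\sim N\!\left(t\beta(z)/s,\ a^2/s\right).$$

In all other cases, return nothing.

**Proposition 4.1.** *The number (9) is at most one. For every Borel set $E\subset\partial A$, the probability of accepting a point of $E$ is $\kappa S_A(E)$, where $\kappa=\delta/8=n^{-1/4}/64$.*

**Proof:** We have $t\beta(z)\ge0$ and $a^2/s\ge63/67$. Hence $J\ge\Phi(-\sqrt{67/63})>1/7$.

Condition (8) gives $(1-1/s)(|z|^2-n)\ge0$. Since $|s-1|\le3\delta^2$,

$$\frac{p_s(z)}{p_1(z)}\ge\exp\left[-\frac n2\left(\log s-1+\frac1s\right)\right]\ge\exp\left[-\frac{n(s-1)^2}{2s}\right]>0.99.$$

This proves the first assertion.

Fix $V$. Almost every line with this direction avoids the boundary points with more than one normal. On the remaining points with $\nu(z)\cdot V>0$, the map $(z,t)\mapsto z-tV$ is injective and has Jacobian $\nu\cdot V$. The endpoints with $\nu\cdot V\ge1$ therefore have the following density with respect to $d\mathcal H^{n-1}(z)\,dt$:

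$$E_V\left[(\nu\cdot V)1_{\nu\cdot V\ge1}\,p_{a^2}(z-tV)\right]=p_s(z)J(t,z).$$

Here we used that, given $aW+tV=z$, the vector $V$ has distribution $N(tz/s,(a^2/s)I)$.

Multiplication by (9) leaves $p_1(z)/8$. For each $z$, condition (8) allows an interval of $t$ of length $\delta$. □

For a polytope, many such segments can be joined and searched together.

**Proposition 4.2.** *Let $A$ be a polytope with at most $m$ facets, where $m$ is known. Let $0<\varepsilon'<1/2$ and $B=\sqrt{2\log(mn/\varepsilon')}$. There is a procedure that uses $O(B\log 2n)$ line searches on average and returns at most one boundary point, with its normal. It returns a point of $E$ with probability*

$$\kappa S_A(E\cap\{\beta\le B\}),$$

*where $\kappa\in[c/B,1]$ depends only on $n$ and $B$. Moreover, $S_A(\beta>B)\le\varepsilon'$.*

**Proof:** The last assertion follows from $S_A(\beta>B)\le m\phi(B)$.

Put $\theta=2\arctan(2\delta/a)$. Let $M$ be the largest power of two with $M\theta\le1/(2B)$, or let $M=1$ if $\theta>1/(2B)$. For $0\le j<M$, define

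$$W_j=W\cos j\theta+V\sin j\theta,\qquad V_j=-W\sin j\theta+V\cos j\theta.$$

The segments $aW_j+tV_j$, $|t|\le2\delta$, form a continuous path. In the plane of coefficients of $W$ and $V$, they are consecutive sides of a polygonal arc circumscribed about the circle of radius $a$. Apply rules (8) and (9) to every side, and also require $\beta(z)\le B$.

*At most one point is accepted.* At an accepted point on side $j$, we have $\nu\cdot V_j\ge1$ and $a\,\nu\cdot W_j=\beta-t\,\nu\cdot V_j\le B$. On each later side,

$$\nu\cdot V_{j+l}\ge\cos l\theta-(B/a)\sin l\theta\ge\cos\tfrac12-\tfrac1{2a}>0.$$

The path therefore stays beyond the tangent hyperplane and never returns to $A$.

Each $(W_j,V_j)$ is a pair of independent standard normal vectors. Proposition 4.1 gives the stated distribution with $\kappa=M\delta/8\in[c/B,1]$.

*Few sides need to be searched.* Consider a dyadic block of at least two sides. It lies in the triangle bounded by the lines of its first and last sides and by the base joining its ends. Discard the block in either of the following cases.

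- All three vertices lie in $A$. The block then lies in $A$ and has no eligible point.
- The base misses $A$. The block then misses $A$, since $0\in A$ and every segment from $0$ to the block crosses the base.

These tests take at most four line searches. If neither applies, split the block in half. Begin with the whole path, and search any single side that is reached.

Write $A=\{g\le0\}$, where $g(z)=\max_i(\nu_i\cdot z-\beta_i)$ and $|\nu_i|=1$. Except on an event of probability $me^{-B^2/2}\le1/n$, all the pairs $(\nu_i\cdot W,\nu_i\cdot V)$ have length at most $B$.

Suppose a block spans the angle $\vartheta$. The coefficient vectors of its triangle lie within $C\vartheta$ of a fixed unit vector. That unit vector corresponds to a standard normal vector $Z'$. If the block is split, its triangle contains both a point of $A$ and a point outside $A$. Outside the exceptional event, this forces $|g(Z')|\le C\vartheta B$.

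By Nazarov's bound, the block is split with probability at most $C\vartheta B^2+1/n=O(\vartheta B^2)$. There are at most $1/(2B\vartheta)$ blocks of this size. Each of the $O(\log 2n)$ levels therefore has $O(B)$ splits on average. □

## 5. Design centering using random boundary searches

The method maintains a log-concave weight function on $D$ and uses its center of mass as the current design. This device, and the volume argument below, follow the exponentially weighted method of Hazan et al. (2007). Their analysis assumes exp-concave losses. The next lemma replaces that assumption, which would cost a factor depending strongly on $R$.

Put

$$\ell(s)=\log\frac{1+e^s}{2}=\frac s2+\log\cosh\frac s2.$$

This function is convex and increasing, and

$$\ell(s)\ge-\log2,\qquad|\ell(s)|\le|s|,\qquad\ell(s)\le\tfrac12(e^s-1).\tag{10}$$

**Lemma 5.1.** *There is an absolute constant $\omega\in(0,1]$ such that $Ee^{-\omega\ell(X)}\le1$ for every real log-concave random variable $X$ with mean zero.*

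**Proof:** Put $\sigma^2=EX^2$. Log-concavity gives $EX^4\le C\sigma^4$ (Lovász and Vempala, 2007). Hölder's inequality then gives $EX_+=E|X|/2\ge c\sigma$. By the Paley–Zygmund inequality, $P(X\ge c_0\sigma)\ge c_0$ for an absolute constant $c_0>0$. Choose $\sigma_0$ with $c_0\ell(c_0\sigma_0)\ge2$.

If $\sigma\ge\sigma_0$, put $U=\min\{\ell(X),\ell(c_0\sigma_0)\}$. Then $|U|\le C$ and $EU\ge2-\log2>1$.

If $\sigma<\sigma_0$, put $U=\ell(X)$. Then $EU^2\le\sigma^2$, and

$$EU=E\log\cosh(X/2)\ge c_0\log\cosh(c_0\sigma/2)\ge c\sigma^2.$$

In both cases, $-1\le U\le\ell(X)$ and $EU^2\le C_1EU$ for an absolute constant $C_1\ge1$. Take $\omega=1/C_1$ and use $e^{-u}\le1-u+u^2$ for $u\ge-1$. □

Suppose that $Y^*\ge\frac12+\zeta$, where $0<\zeta<\frac12$ is given. For $0<\varepsilon<1$, set

$$\xi=\zeta/6,\qquad\alpha=\Phi^{-1}(\tfrac12+\xi)<1,\qquad\varepsilon'=\alpha\xi\varepsilon/16.$$

Use the sampler of Proposition 4.1, or that of Proposition 4.2 for polytopes. With the corresponding $\kappa$, put

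$$L=\left\lceil\xi^{-2}\log\frac{2R}{\kappa\varepsilon'}\right\rceil,\qquad T=\left\lceil\frac{n\log(R/\varepsilon')}{\omega\kappa\varepsilon'}\right\rceil.\tag{11}$$

Start with $q_1=1_D$. For $k=1,\dots,T$, perform the following steps, using fresh randomness in each.

1. Let $x_k$ be the center of mass of $q_k$.
2. Evaluate $\|x_k+Z_j\|_K$ for $L$ independent standard normal vectors. Let $\hat\rho_k$ be the $\lceil(\frac12+3\xi)L\rceil$-th smallest value. Put $\rho_k=\max\{1,\|x_k\|_K,\hat\rho_k\}$.
3. Run the sampler on $A_k=\rho_kK-x_k$. If it returns nothing, put $q_{k+1}=q_k$. If it returns a point with normal $\nu$, put

$$q_{k+1}(x)=q_k(x)\exp\left[-\omega\,\ell\big(\alpha\,\nu\cdot(x-x_k)\big)\right].\tag{12}$$

The output $\hat x$ is chosen uniformly from $x_1,\dots,x_T$.

Step 2 enlarges the region when the current yield is low, so the initial design need not have a good yield. We always have $0\in A_k$, and a line search for $A_k$ is a rescaled line search for $K$.

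**Theorem 5.1.** *Let $K$ be a convex body with $0\in\operatorname{int}K$. Let $R\ge1$ and $0<\varepsilon<1$, and suppose $Y^*\ge\frac12+\zeta$. Then the output satisfies*

$$E\,Y(\hat x)\ge Y^*-\varepsilon.$$

*The cost is as follows, with constants depending only on $\zeta$.*

*(i) For every such $K$, the number of line searches is*

$$O\!\left(\frac{n^{5/4}}{\varepsilon}\log^2\frac{2nR}{\varepsilon}\right).$$

*(ii) If $K$ is a polytope with at most $m$ facets and $m$ is known, the expected number of line searches is*

$$O\!\left(\frac n\varepsilon\log^3\frac{2mR}{\varepsilon}\right).$$

**Proof:** Each $q_k$ is log-concave. Under its normalization, $\alpha\nu\cdot(x-x_k)$ is log-concave with mean zero. Lemma 5.1 therefore gives $\int q_{k+1}\le\int q_k$ for every outcome.

Let $x^*$ maximize $Y$ on $D$, and put

$$D'=(1-\varepsilon'/R)x^*+(\varepsilon'/R)D\subset D.$$

The Lipschitz bound gives $Y\ge Y^*-\varepsilon'$ on $D'$. By Jensen's inequality,

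$$\frac1{\operatorname{vol}D'}\int_{D'}\log q_{T+1}\le\log\frac{\operatorname{vol}D}{\operatorname{vol}D'}=n\log\frac R{\varepsilon'}.\tag{13}$$

We next bound the growth of $\log q_k(x)$ from below for a fixed $x\in D'$. Condition on the first $k-1$ rounds, and put $\Delta_k=Y^*-Y(x_k)\in[0,1]$. Call round $k$ *good* if

$$\tfrac12+2\xi\le\gamma(\hat\rho_kK-x_k)\le\tfrac12+5\xi.$$

The variable $\|x_k+Z\|_K$ has a continuous distribution. Its empirical distribution function has uniform error at most $\xi$, except with probability $2e^{-2L\xi^2}$ (Massart, 1990). Since $1/L\le\xi$, the round fails to be good with probability at most $\kappa\varepsilon'/R\le\frac12$.

In a good round, $x_k\in\hat\rho_kK$, because a closed convex set of Gaussian measure above $1/2$ contains the origin. Hence $\rho_k=\max\{1,\hat\rho_k\}$. Also $\rho_kK\supset K$. Both $\gamma(\rho_kK-x_k)$ and $\gamma(\rho_kK-x)$ therefore exceed $\Phi(\alpha)$, and

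$$\gamma(\rho_kK-x)-\gamma(\rho_kK-x_k)\ge\xi\Delta_k-\varepsilon'.\tag{14}$$

Indeed, if $\rho_k=1$, the left side is at least $\Delta_k-\varepsilon'$. If $\rho_k>1$, it is at least $Y^*-\varepsilon'-\frac12-5\xi\ge\xi-\varepsilon'$.

Condition further on a good outcome of Step 2. By (10) and Section 4, the expected increase of $\log q_k(x)$ is at least

$$\frac{\omega\kappa}2\left[\int\left(1-e^{\alpha\nu\cdot(x-x_k)}\right)dS_{A_k}-\varepsilon'\right].$$

The term $\varepsilon'$ covers the part of the boundary omitted in Proposition 4.2, since the integrand is at most one. By (6) and (14), this expression is at least $\frac12\omega\kappa(\alpha\xi\Delta_k-2\varepsilon')$.

In a round that is not good, $\log q_k(x)$ decreases by at most $2\omega R$. Combining the two cases and taking expectations gives

$$E[\log q_{k+1}(x)-\log q_k(x)]\ge\omega\kappa\left(\frac{\alpha\xi}4E\Delta_k-3\varepsilon'\right).$$

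Sum over $k$, average over $D'$, and apply (13) and (11):

$$Y^*-EY(\hat x)=\frac1T\sum_{k=1}^TE\Delta_k\le\frac4{\alpha\xi}\left(3\varepsilon'+\frac{n\log(R/\varepsilon')}{\omega\kappa T}\right)\le\varepsilon.$$

In case (i), each round uses $L+2$ searches and $1/\kappa=64n^{1/4}$, which gives the stated cost.

In case (ii), put $\Lambda=\log(2mR/\varepsilon)$. Since $m>n$, we have $B=O(\sqrt\Lambda)$. There are $O(n\Lambda^{3/2}/\varepsilon)$ rounds, each of expected cost $O(\Lambda^{3/2})$. □

## 6. Worst-case examples

### 6.1. Polytopes with hidden sensitivities

Let $1\le k\le n/2$, let $M$ be a positive integer, and put $r=kM$. Divide the indices $1,\dots,r$ into $k$ groups of size $M$, and let $j(i)$ be the group of $i$. Assume that $r$ is sufficiently large and $n\ge C\log^3r$.

Define $b$ by $2r\Phi(-b)=0.01$. Then $3\le b\le C\sqrt{\log r}$, and $\phi(b)$ is within constant factors of $b/r$. Choose unit vectors $u_1,\dots,u_r\in\mathbb R^{n-k}$ such that $|u_i\cdot u_l|\le b^{-2}$ for $i\ne l$. Independent uniform unit vectors have this property with positive probability, by the bound

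$$P(|u\cdot e|>t)\le2e^{-dt^2/2}\tag{15}$$

for a uniform unit vector $u\in\mathbb R^d$ and a fixed unit vector $e$.

For a standard normal $Z\in\mathbb R^{n-k}$, put

$$H(f)=P(|u_i\cdot Z|\le b+f_i\text{ for all }i),\qquad a_i=\partial_iH(0).$$

**Lemma 6.1.** *If $|f|_\infty\le1/b$, then $cb/r\le\partial_iH(f)\le Cb/r$, and*

$$\Big|H(f)-H(0)-\sum_ia_if_i\Big|\le Cb^2|f|_\infty^2.\tag{16}$$

**Proof:** Write $b_i=b+f_i$ and $\Gamma_{il}=u_i\cdot u_l$. Conditioning and symmetry give

$$\partial_iH(f)=2\phi(b_i)\,P(|X_l+\Gamma_{il}b_i|\le b_l\text{ for all }l\ne i),$$

where $X_l=(u_l-\Gamma_{il}u_i)\cdot Z$. The interval allowed for $X_l$ contains $[-(b-3/b),\,b-3/b]$.

Since $\phi(s)/\Phi(-s)\le b+1/b$ for $s\le b$, the probability that some condition fails is at most

$$2r\Phi(-b+3/b)\le0.01\,e^{10/3}<\tfrac12.$$

Also, $\phi(b_i)$ is within constant factors of $\phi(b)$. This proves the first assertion.

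Between $0$ and $f$, each interval endpoint moves by at most $2|f|_\infty$, within a range where the density of $X_l$ is at most $Cb/r$. The probability above therefore changes by at most $Cb|f|_\infty$. The factor $\phi(b_i)$ changes by at most $Cb\phi(b)|f|_\infty$. Thus

$$|\partial_iH(f)-a_i|\le Cb^2|f|_\infty/r.$$

Integration along the segment from $0$ to $f$ proves (16). □

Let $1/r\le\tau\le1/b$ and $\eta=r^{-3}$. Choose $Q$ with $P(|Z|_\infty>Q)\le r^{-2}$. For $\sigma\in\{-1,1\}^r$, let $K_\sigma$ consist of the points $(w,z)\in\mathbb R^k\times\mathbb R^{n-k}$ such that

$$|u_i\cdot z|\le b+\eta\sigma_iw_{j(i)}\ \ (1\le i\le r),\qquad|\eta w|_\infty\le\tau,\qquad|z|_\infty\le Q.\tag{17}$$

This polytope has at most $2r+2n$ facets and contains the origin in its interior.

Write $\sigma v=(\sigma_iv_{j(i)})_i$. If $|v|_\infty\le\tau/2$, then

$$|Y(v/\eta,0)-H(\sigma v)|\le3r^{-2}.\tag{18}$$

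Indeed, $H$ is $1$-Lipschitz in each coordinate, so the noise in $w$ contributes at most $r\eta$. Each of the two box constraints fails with probability at most $r^{-2}$. In particular, the initial yield exceeds $0.9$.

Take the signs to be independent and uniform. At each endpoint, let the line search return the normal of the first constraint, in a fixed order, that determines that endpoint.

**Lemma 6.2.** *A method that makes $N$ line searches on average can be simulated by revealing at most $4N$ signs on average. Given the revealed information and the method's own randomness, the other signs are independent and uniform.*

**Proof:** On a given line, constraint $i$ defines an interval with right endpoint $t_i(\sigma_i)$. Set this endpoint to $-\infty$ if the interval is empty.

Sort the unrevealed indices by $\min\{t_i(1),t_i(-1)\}$, breaking ties in the fixed order. Reveal their signs in turn until one index attains its smaller value, or none remain. No remaining index can then affect the right endpoint or its normal.

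Each step stops with conditional probability at least $1/2$, so at most two signs are revealed on average. Treat the left endpoint in the same way. Every index is selected using only information already revealed, which proves the last assertion. □

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that the following holds for $0<\varepsilon\le c$ and $n\ge C\log^3(1/\varepsilon)$. Put $R=(n/\varepsilon)^4$. Suppose that a randomized method satisfies $EY(\hat x)\ge Y^*-\varepsilon$ for every polytope with at most $n/\varepsilon$ facets and initial yield at least $0.9$. Then, on one such polytope, it makes at least $cn/\varepsilon$ line searches on average.*

**Proof:** Use (17) with $k=\lfloor n/2\rfloor$. Put $g_j=\sum_{j(i)=j}a_i\sigma_i$. Khintchine's inequality and Lemma 6.1 give

$$E\sum_j|g_j|\ge cb/\sqrt M.$$

The design $(v/\eta,0)$ with $v_j=\frac\tau2\operatorname{sign}g_j$ has norm at most $r^4$. Provided that $r\le n/\varepsilon$, it lies in $D$, and (16) and (18) give

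$$EY^*\ge H(0)+c\tau b/\sqrt M-Cb^2\tau^2-3r^{-2}.\tag{19}$$

Let $\hat x=(\hat w,\hat z)$ be the output. Each section of $K_\sigma$ with fixed $w$ is convex and symmetric, so translation cannot increase its Gaussian measure (Anderson, 1955). Hence

$$Y(\hat x)\le E_{Z'}H(\sigma v'),$$

where $Z'\in\mathbb R^k$ is a fresh standard normal vector and $v'$ is $\eta(\hat w+Z')$ clipped to $[-\tau,\tau]^k$.

Let $g_j'$ be the part of $g_j$ that comes from revealed signs. It is a sum of martingale differences, so Lemma 6.2 gives $E\sum_j(g'_j)^2\le CNb^2/r^2$. The unrevealed signs have conditional mean zero. By (16) and the Cauchy–Schwarz inequality,

$$EY(\hat x)\le H(0)+\tau E\sum_j|g_j'|+Cb^2\tau^2\le H(0)+C\sqrt{N/r}\;\frac{\tau b}{\sqrt M}+Cb^2\tau^2.\tag{20}$$

Take $\tau=c_1/(b\sqrt M)$, and suppose $N\le c_2r$, where $c_1,c_2$ are sufficiently small absolute constants. For large $n$, this $\tau$ lies in $[1/r,1/b]$. Subtracting (20) from (19) gives

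$$E[Y^*-Y(\hat x)]\ge c_3/M$$

for an absolute constant $c_3\in(0,1]$.

Finally choose $M=\lfloor c_3/(2\varepsilon)\rfloor$. The hypotheses ensure that $M\ge1$, $n\ge C\log^3r$ and $2r+2n\le n/\varepsilon$. The expected loss is at least $2\varepsilon$, a contradiction. Therefore $N>c_2kM\ge cn/\varepsilon$. □

**Theorem 6.2.** *There are absolute constants $c,C>0$ such that the following holds for $0<\varepsilon\le c$ and $n\ge C\log^3(1/\varepsilon)$. Suppose that, for every polytope, a method estimates the yield of a given strictly feasible design within $\varepsilon$ with probability at least $2/3$. Then, on some polytope, it makes at least $c/\varepsilon^2$ line searches on average.*

**Proof:** Use (17) with $k=1$ and $\tau=1/b$, and take the design $(\tau/(2\eta),0)$. By (18), its yield is within $3r^{-2}$ of $H(\sigma\tau/2)$. By Lemma 6.1, changing one sign from $-1$ to $1$ increases this value of $H$ by at least $c/r$.

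Suppose $N\le r/80$. By Lemma 6.2 and Markov's inequality, at least $r/2$ signs remain unrevealed with probability at least $0.9$. Condition on such an outcome, and let $r'$ be their number.

Among the sign vectors for which the estimate is correct, every increasing chain has length at most $C(\varepsilon r+1)$. By Erdős (1945), a subset of $\{-1,1\}^{r'}$ with no chain longer than $l$ has at most $l\binom{r'}{\lfloor r'/2\rfloor}$ elements. The conditional probability of success is therefore at most $C(\varepsilon r+1)/\sqrt r$.

Take $r=\lfloor c_4/\varepsilon^2\rfloor$. For small $c_4$ and sufficiently small $\varepsilon$, the last bound is below $0.4$. The total probability of success is then at most $1/2$, a contradiction. □

### 6.2. Deterministic boundary searches

Randomization is necessary in Theorem 5.1(i). The proof adapts the adversary used for volume computation by Elekes (1986).

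**Theorem 6.3.** *There is $c>0$ such that the following holds for all large $n$ and $R=4\sqrt n$. For every deterministic method making at most $e^{cn}$ line searches, there are a convex body $K$ with $0\in\operatorname{int}K$ and valid answers to the searches such that*

$$Y^*\ge1-e^{-cn},\qquad Y(\hat x)\le e^{-cn}.$$

**Proof:** Answer every search as for the ball of radius $6\sqrt n$ about the origin. Let $\mathcal P$ consist of the returned points and the $2n$ signed coordinate vectors. For small $c$, inequality (15) gives a unit vector $u\perp\hat x$ with $|u\cdot p|\le\sqrt n/5$ for all $p\in\mathcal P$.

Let $K$ be the convex hull of $\mathcal P$ and the ball with center $4\sqrt n\,u$ and radius $2\sqrt n$. This body lies in the original ball and contains every returned point, so all the answers remain valid. Moreover,

$$Y^*\ge P(|Z|\le2\sqrt n)\ge1-e^{-cn}.$$

Let $Z'$ be the projection of $Z$ onto an $(n-2)$-dimensional subspace orthogonal to $u$ and $\hat x$, and put $e=Z'/|Z'|$. For small $c$, with probability at least $1-e^{-cn}$,

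$$|Z'|\ge0.8\sqrt n,\qquad|u\cdot Z|\le0.2\sqrt n,\qquad\max_{p\in\mathcal P}|e\cdot p|\le0.2\sqrt n.$$

On this event, the functional $x\mapsto(e-u)\cdot x$ is at least $0.6\sqrt n$ at $\hat x+Z$. It is at most $0.4\sqrt n$ on $\mathcal P$, and at most $(2\sqrt2-4)\sqrt n<0$ on the smaller ball. Hence $\hat x+Z\notin K$. □

## 7. Conclusions

Line searches and boundary normals, the tools of geometric design centering, suffice to optimize the yield itself when they are used at random. For normal parameters, a bounded convex region and an optimal yield above $1/2$ by a fixed margin, the cost grows as $1/\varepsilon$ up to logarithms.

For small $\varepsilon$ and $n\ge C\log^3(1/\varepsilon)$, Theorems 5.1 and 6.1 determine the worst-case cost as $n/\varepsilon$, up to logarithms, over polytopes with at most $n/\varepsilon$ facets and $R=(n/\varepsilon)^4$. The same holds for any larger polynomial bounds. If also $\varepsilon\le n^{-2}$, centering any region covered by Theorem 5.1 costs asymptotically less than one worst-case yield estimate of the same accuracy.

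For general convex regions, a factor $n^{1/4}$ remains between the bounds. Optimal yields of at most $1/2$ are not covered. The results count exact line searches and make no claim about arithmetic cost or simulator error. The lower bounds do not apply to a simulator that reports the values of all constraints at once.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $K$, $D$ | Feasible region; ball of allowed designs |
| $Y$, $Y^*$ | Yield; its maximum on $D$ |
| $\gamma$, $S_A$ | Gaussian measure; Gaussian surface measure of $A$ |
| $\nu$, $\beta$ | Outer unit normal; normed distance to the tangent hyperplane |
| $\kappa$ | Sampling intensity |
| $q_k$, $\rho_k$ | Weight function; enlargement factor |

## References

H. L. Abdel-Malek and A. S. O. Hassan, "The ellipsoidal technique for design centering and region approximation," *IEEE Trans. Computer-Aided Design*, vol. 10, pp. 1006–1014, 1991.

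T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

K. J. Antreich, H. E. Graeb, and C. U. Wieser, "Circuit analysis and optimization driven by worst-case distances," *IEEE Trans. Computer-Aided Design*, vol. 13, pp. 57–71, 1994.

R. K. Brayton, S. W. Director, and G. D. Hachtel, "Yield maximization and worst-case design with arbitrary statistical distributions," *IEEE Trans. Circuits and Systems*, vol. 27, pp. 756–764, 1980.

G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automatic Control*, vol. 51, pp. 742–753, 2006.

M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, pp. 257–280, 2011.

V. Chernozhukov, D. Chetverikov, and K. Kato, "Detailed proof of Nazarov's inequality," arXiv:1711.10696, 2017.

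A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

G. Elekes, "A geometric inequality and the complexity of computing volume," *Discrete Comput. Geom.*, vol. 1, pp. 289–292, 1986.

P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.

H. E. Graeb, *Analog Design Centering and Sizing*, Springer, 2007.

A. S. O. Hassan, "Normed distances and their applications in optimal circuit design," *Optimization and Engineering*, vol. 4, pp. 197–213, 2003.

E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, pp. 169–192, 2007.

R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," *Comput. Optim. Appl.*, vol. 41, pp. 263–276, 2008.

D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions," *Computational Complexity*, vol. 20, pp. 389–412, 2011.

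A. V. Kolesnikov and E. Milman, "Sharp Poincaré-type inequality for the Gaussian measure on the boundary of convex sets," *Lecture Notes in Math.*, vol. 2169, pp. 221–234, 2017.

Y. Laguel, W. van Ackooij, J. Malick, and G. Matiussi Ramalho, "On the convexity of level-sets of probability functions," *J. Convex Analysis*, vol. 29, pp. 411–442, 2022.

L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, vol. 30, pp. 307–358, 2007.

J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, pp. 674–699, 2008.

P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, pp. 1269–1283, 1990.

F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," *Lecture Notes in Math.*, vol. 1807, pp. 169–187, 2003.

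A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, pp. 1574–1609, 2009.

A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

K. Singhal and J. F. Pinel, "Statistical design centering and tolerancing using parametric sampling," *IEEE Trans. Circuits and Systems*, vol. 28, pp. 692–702, 1981.

W. van Ackooij and R. Henrion, "Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions," *SIAM J. Optim.*, vol. 24, pp. 1864–1889, 2014.
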